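\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lp}{\mathbb{L}^p}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theo}{Theorem}

\begin{document}
\title{A fixed point proof of the Debaly--Truquet theorem\\ on dependent random maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Debaly and Truquet proved that the backward iterations of dependent random maps on a complete separable metric space converge under three conditions, all uniform in time: a moment bound of order $p\geq 1$ at one point, a one-step Lipschitz bound in conditional $\Lp$ norm, and an $m$-step contraction in the same sense. We give a shorter proof of their full theorem. The recursion is read as a single fixed point equation in the space of adapted processes bounded in $\Lp$. One application of Banach's theorem then gives the solution, its uniqueness in that space, its moment bound and the geometric rate of convergence from every initial state. The solution is stationary and ergodic whenever the driving process is. The same argument proves their extension to autoregressions with several lags on a closed subset of $\R^k$, without a companion matrix.
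\end{abstract}

\section{Introduction}
Many nonlinear time series with exogenous covariates obey a recursion
\begin{equation}\label{rec}
X_t=f_t(X_{t-1}),\qquad f_t=F(\cdot,\zeta_t),\qquad t\in\Z,
\end{equation}
in which $\zeta_t$ collects the covariates and the noise. The natural candidate for a solution is the limit of the backward iterations $f_t\circ\cdots\circ f_{t-s}(x)$ as $s\to\infty$. For independent maps, this construction is studied in \citet{Letac}, \citet{DF} and \citet{WS}. Serially dependent covariates make the maps dependent. \citet{Elton} covers stationary sequences of Lipschitz maps with a negative Lyapunov exponent, but his result gives no moments and excludes discontinuous maps such as those of Poisson autoregressions.

\citet{DT} dealt with both difficulties by assuming contraction in conditional expectation. Their main result, Theorem~2 of their paper, is Theorem~\ref{main} below. Their proof, the only one we know, adapts that of \citet{WS}. It fixes $t$ and sums the increments of the backward iterations to obtain a limit. Four further arguments then give the moment bound, the rate in $\Lp$, the independence of the initial state, and uniqueness. Recent constructions in related settings also start from a Cauchy sequence of backward iterations and treat uniqueness separately. See \citet[Lemma B.1]{Wu26} for independent maps and \citet{FMP} for stationary Lipschitz maps.

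In this note we find the solution first and deduce the convergence afterwards. To do so, we treat all dates at once and let the recursion act on whole processes, by $(TY)_t=f_t(Y_{t-1})$. The solutions of (\ref{rec}) are the fixed points of $T$, and the backward iterations are the Picard iterates of $T$ started from a constant process. On adapted processes bounded in $\Lp$, the conditional contraction assumption makes a power of $T$ an ordinary contraction. The construction of the limit and the four further arguments are then replaced by one use of Banach's theorem.

The device is classical in other settings. For deterministic nonautonomous difference equations, \citet{HK} obtain the bounded entire solution as a fixed point in the space of bounded sequences. This is the closest argument we know, and ours is its counterpart for adapted processes. In the stationary case, $T$ corresponds to the graph transform of random dynamical systems, used for instance by \citet{FMP}. \citet{DoT} construct stationary random fields by a contraction principle. For independent maps one can also contract probability distributions in a Wasserstein metric, as in \citet{Kl}. That route is unavailable here, because the law of $X_{t-1}$ and that of $f_t$ need not determine the law of $f_t(X_{t-1})$. Our contribution is the observation that, on the space of adapted processes, the device gives the whole theorem of Debaly and Truquet.

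Section~\ref{general} states this theorem and its extension to several lags. Section~\ref{conc} compares the old and new arguments. All proofs are in Section~\ref{proofs}.

\section{General results}\label{general}
Let $(E,d)$ be a complete separable metric space, $E'$ a Polish space and $F:E\times E'\to E$ a measurable map. Let $(\zeta_t)_{t\in\Z}$ be an $E'$-valued process adapted to a filtration $(\cF_t)_{t\in\Z}$. Write $f_t=F(\cdot,\zeta_t)$ and $f_s^t=f_t\circ\cdots\circ f_s$ for $s\leq t$. Fix $p\geq1$ and denote the $\Lp$ norm by $\Vert\cdot\Vert_p$.

For two adapted $E$-valued processes $Y$ and $Y'$, put
$$D(Y,Y')=\sup_{t\in\Z}\Vert d(Y_t,Y'_t)\Vert_p\in[0,\infty].$$
We identify processes that agree almost surely at each date, and we regard a point of $E$ as a constant process. Given $x_0\in E$, the function $D$ is a metric on
$$\cS=\left\{Y\mbox{ adapted}: D(Y,x_0)<\infty\right\}.$$
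This set contains every constant process and does not depend on $x_0$.

\subsection{Conditional contraction}
Let $L>0$, $\kappa\in(0,1)$ and let $m\geq1$ be an integer. The assumptions are those of \citet{DT}.

\paragraph{A1} For some $x_0\in E$, $\sup_{t\in\Z}\Vert d(f_t(x_0),x_0)\Vert_p<\infty$.

\paragraph{A2} For each $t\in\Z$, outside one null set, all $x,y\in E$ satisfy
\begin{align*}
\E\left[d^p\left(f_t(x),f_t(y)\right)\mid\cF_{t-1}\right]&\leq L^pd^p(x,y),\\
\E\left[d^p\left(f_t^{t+m-1}(x),f_t^{t+m-1}(y)\right)\mid\cF_{t-1}\right]&\leq\kappa^pd^p(x,y).
\end{align*}
As in their paper, these conditional expectations are integrals against a regular conditional distribution of $(\zeta_t,\ldots,\zeta_{t+m-1})$ given $\cF_{t-1}$.

\begin{theo}[Debaly and Truquet]\label{main}
Under {\bf A1--A2}, the recursion (\ref{rec}) has an adapted solution $X$ with the following properties.
\begin{enumerate}
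\item We have $\sup_{t\in\Z}\Vert d(X_t,x_0)\Vert_p<\infty$ and, for every $x\in E$,
$$\sup_{t\in\Z}\Vert d\left(f_{t-s}^t(x),X_t\right)\Vert_p=O\left(\kappa^{s/m}\right)\quad\mbox{as }s\to\infty.$$
\item For every $x\in E$ and $t\in\Z$, $\lim_{s\to\infty}f_{t-s}^t(x)=X_t$ a.s. In particular, the limits obtained from two initial states agree almost surely.
\item If $(\zeta_t)_{t\in\Z}$ is stationary, so is $((X_t,\zeta_t))_{t\in\Z}$. If the former is also ergodic, so is the latter.
\item Any adapted solution $Y$ of (\ref{rec}) with $\sup_{t\in\Z}\Vert d(Y_t,x_0)\Vert_p<\infty$ satisfies $Y_t=X_t$ a.s. for all $t$.
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item The original statement introduces a limit $X_t(x)$ for each $x$ and then asserts that it does not depend on $x$. Points 1 and 2 give both assertions, with $X_t(x)=X_t$.
\item Assumption {\bf A1} and the first inequality of {\bf A2} serve only to show that $T$ maps $\cS$ into itself. They can be replaced by any condition with this consequence, such as $d(f_t(x),x_0)\leq B_t+Ld(x,x_0)$ for all $x$ and $t$, with $\sup_t\Vert B_t\Vert_p<\infty$. For example, take $f_t(u,v)=(\zeta_t,\mathbf{1}_{u>0})$ on $\R^2$, with $(\zeta_t)$ real and bounded in $\Lp$. The growth bound holds and $f_{t+1}\circ f_t$ is constant, although the first inequality of {\bf A2} fails for every $L$.
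\end{enumerate}

\subsection{Autoregressions with several lags}
Now let $E$ be a nonempty closed subset of $\R^k$, let $F:E^q\times E'\to E$ be measurable, and consider
\begin{equation}\label{recq}
X_t=F(X_{t-1},\ldots,X_{t-q},\zeta_t),\qquad t\in\Z.
\end{equation}
Fix $o\in(0,1]$ and a norm $|\cdot|$ on $\R^k$. For $x,y\in\R^k$, let $\Delta(x,y)$ be the column vector with coordinates $|x_\ell-y_\ell|^{op}$, $1\leq\ell\leq k$. The symbol $\preceq$ denotes the coordinatewise order.

\begin{description}
\item[B1] The adapted process $(\zeta_t)_{t\in\Z}$ is stationary and ergodic.
\item[B2] $\E|F(y,\zeta_1)|^{op}<\infty$ for all $y\in E^q$.
\item[B3] There are $k\times k$ matrices $A_1,\ldots,A_q$ with nonnegative entries, whose sum $A$ has spectral radius less than $1$, such that for all $t\in\Z$ and $y,y'\in E^q$,
$$\E\left[\Delta\left(F(y,\zeta_t),F(y',\zeta_t)\right)\mid\cF_{t-1}\right]\preceq\sum_{i=1}^qA_i\Delta(y_i,y'_i).$$
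The convention on null sets and conditional expectations is that of {\bf A2}.
\end{description}

\begin{theo}[Debaly and Truquet]\label{lags}
If $E$ is closed and {\bf B1--B3} hold, then (\ref{recq}) has exactly one stationary adapted solution with $\E|X_0|^{op}<\infty$, and this solution is ergodic.
\end{theo}

\paragraph{Note.} This is Theorem~4 of \citet{DT}. Closedness is not written in their statement, but their proof uses the completeness of $E$. The condition cannot simply be dropped: for $E=(0,1]$, $q=1$ and $F(y,\zeta)=y/2$, there is no solution indexed by $\Z$.

\section{Conclusion}\label{conc}
The original proof constructs a limit and then establishes its properties one at a time. In the proof below, the moment bound is the fact that $X\in\cS$, and uniqueness is that of the fixed point. The rate, the almost sure convergence and the independence of the initial state are all read from the single inequality (\ref{rate}). The telescoping of increments survives only in the textbook proofs of Banach's theorem and of completeness, recalled below, where the random maps and the constants $L$ and $m$ play no role.

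The identity $X_t=f_t(X_{t-1})$ also comes for free. The original uniqueness argument uses it without verification. In that approach it requires one more passage to the limit in $\Lp$, since $f_t$ need not be continuous.

For several lags, the original proof enlarges the state space to $E^q$ and locates the eigenvalues of a block companion matrix. Both steps disappear here, because a supremum over all dates is unchanged by a lag.

\section{Proofs of the results}\label{proofs}
We use three standard facts, recalled with their proofs. For measurable maps $g_n$ with values in $E$, the notation $\lim g_n$ means the limit where it exists and $x_0$ elsewhere. This map is measurable, since the limit exists exactly where the sequence is Cauchy.

\paragraph{F1 (Disintegration).} {\it If $\nu$ is a regular conditional distribution of $\xi$ given a $\sigma$-field $\mathcal{G}$, $U$ is $\mathcal{G}$-measurable and $\phi\geq0$ is measurable, then $\E\,\phi(U,\xi)=\E\int\phi(U,z)\,\nu(dz)$.}

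For the indicator of a rectangle this is the definition of $\nu$. The monotone class theorem gives the general case.

\paragraph{F2 (Banach).} {\it A map with Lipschitz constant $\kappa<1$ from a nonempty complete metric space into itself has exactly one fixed point.}

The steps of an orbit are $O(\kappa^n)$, so the orbit converges, and its limit is fixed by continuity. The distance between two fixed points is at most $\kappa$ times itself, hence zero.

\paragraph{F3 (Riesz--Fischer).} {\it The space $(\cS,D)$ is complete.}

Given a Cauchy sequence, pass to a subsequence with $D(Y^n,Y^{n+1})\leq2^{-n}$. The variable $R_t^n=\sum_{j\geq n}d(Y_t^j,Y_t^{j+1})$ has $\Lp$ norm at most $2^{1-n}$, so $(Y_t^n)_n$ is almost surely Cauchy. The process $Y_t=\lim_nY_t^n$ is adapted and $d(Y_t^n,Y_t)\leq R_t^n$ a.s. Hence $D(Y^n,Y)\leq2^{1-n}$, so $Y\in\cS$ and the sequence converges to $Y$.

\subsection{Proof of Theorem \ref{main}}
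\begin{enumerate}
\item {\it The contraction.} For an adapted process $Y$, the process $(TY)_t=f_t(Y_{t-1})$ is adapted, and
$$(T^nY)_t=f_{t-n+1}^t(Y_{t-n}),\qquad n\geq1.$$
Take $n=1$ or $n=m$. By {\bf F1}, we may substitute the $\cF_{t-n}$-measurable pair $(Y_{t-n},Y'_{t-n})$ for $(x,y)$ in {\bf A2} at date $t-n+1$ and take expectations. The supremum over $t$ gives, for $Y,Y'\in\cS$,
$$D(TY,TY')\leq L\,D(Y,Y'),\qquad D(T^mY,T^mY')\leq\kappa\,D(Y,Y').$$
Assumption {\bf A1} says that $Tx_0\in\cS$. The first inequality with $Y'=x_0$ then gives $T\cS\subset\cS$.

\item {\it The solution.} By {\bf F2} and {\bf F3}, $T^m$ has a unique fixed point $X$ in $\cS$. Since $T^m(TX)=T(T^mX)=TX$, we have $TX=X$, which is (\ref{rec}). Every solution in $\cS$ is fixed by $T^m$ and so equals $X$. This proves point 4 and the moment bound in point 1.

\item {\it Convergence.} Let $x\in E$ and write $n=jm+r$ with $0\leq r<m$. Then
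\begin{equation}\label{rate}
D(T^nx,X)=D\left(T^{jm}T^rx,T^{jm}X\right)\leq\kappa^j\max_{0\leq i<m}D(T^ix,X)=O\left(\kappa^{n/m}\right).
\end{equation}
Hence $\sum_nd\left((T^nx)_t,X_t\right)$ has finite expectation, and its terms tend to $0$ almost surely. As $(T^{s+1}x)_t=f_{t-s}^t(x)$, points 1 and 2 follow.

\item {\it Stationarity.} We have $(T^nx_0)_t=H_n(\zeta_t,\zeta_{t-1},\ldots)$ for measurable maps $H_n$ that do not depend on $t$. By Step 3, $X_t=H(\zeta_t,\zeta_{t-1},\ldots)$ a.s. with $H=\lim H_n$. Thus $((X_t,\zeta_t))_{t\in\Z}$ is the image of $(\zeta_t)_{t\in\Z}$ under a measurable map that commutes with the shift. Such a map preserves stationarity. It also preserves ergodicity, because the preimage of an invariant set is invariant. This proves point 3. \hfill$\square$
\end{enumerate}

\subsection{Proof of Theorem \ref{lags}}
Give $E$ the complete metric $d(x,y)=\max_\ell|x_\ell-y_\ell|^o$, fix $x_0\in E$, and set
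$$(TY)_t=F(Y_{t-1},\ldots,Y_{t-q},\zeta_t).$$
We use a vector of distances, an idea that goes back to \citet{Perov}. Let $\delta(Y,Y')=\sup_t\E\,\Delta(Y_t,Y'_t)$, the supremum being taken in each coordinate, so that $\max_\ell\delta_\ell\leq D^p\leq\sum_\ell\delta_\ell$. For $Y,Y'\in\cS$, {\bf B3} and {\bf F1} give
$$\delta(TY,TY')\preceq\sum_{i=1}^qA_i\,\sup_t\E\,\Delta(Y_{t-i},Y'_{t-i})=A\,\delta(Y,Y').$$
By {\bf B1--B2}, $Tx_0\in\cS$, and this inequality with $Y'=x_0$ gives $T\cS\subset\cS$. Iterating it, we obtain
$$D^p(T^mY,T^mY')\leq a_m\,D^p(Y,Y'),$$
where $a_m$ is the sum of the entries of $A^m$. The spectral radius of $A$ is less than $1$, so $a_m\to0$ and $T^m$ is a contraction for large $m$.

By induction on $n$, $(T^nx_0)_t$ is again a measurable function of $(\zeta_t,\zeta_{t-1},\ldots)$ that does not depend on $t$. The arguments of Steps 2--4 therefore show that (\ref{recq}) has a unique solution in $\cS$, and that this solution is stationary and ergodic. Finally, a stationary adapted process $Y$ belongs to $\cS$ if and only if $\E|Y_0|^{op}<\infty$. \hfill$\square$

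\end{document}
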